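\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{defx}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\nm}[1]{\|#1\|_2}

\begin{document}

\title{A Short Proof of Support Recovery with\\
Block Orthogonal Matching Pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Compressed sensing reconstructs a sparse signal from a small number of
linear measurements. When the nonzero entries are grouped in blocks, block
orthogonal matching pursuit (BOMP) searches for these blocks one at a time.
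Li and Wen proved that BOMP finds the support of a block $K$-sparse signal
in bounded noise if the block restricted isometry constant of order $K+1$
is below $1/\sqrt{K+1}$ and every nonzero block exceeds an explicit
threshold. This paper gives a short, self-contained proof of their theorem
with the same constants. Its main step is the Cauchy--Schwarz inequality in
the plane. The resulting estimate rules out both a wrong selection and an
early stop.
\end{abstract}

\section{Introduction}

In compressed sensing, an unknown sparse signal $\bx\in\mathbb{R}^n$ is
observed through
\begin{equation}\label{model}
\by=\bA\bx+\be,
\end{equation}
where the matrix $\bA\in\mathbb{R}^{m\times n}$ is known and $\be$ is
noise. The support recovery problem is to locate the nonzero entries of
$\bx$, given $\by$ and $\bA$.

These entries often come in groups. To model this, let $n=Md$ and
$\Omega=\{1,\dots,M\}$. Cut $\bx$ into consecutive blocks
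$\bx[\ell]\in\mathbb{R}^d$ and $\bA$ into matching blocks
$\bA[\ell]\in\mathbb{R}^{m\times d}$, $\ell\in\Omega$. For
$S\subseteq\Omega$, the vector $\bx[S]$ and the matrix $\bA[S]$ consist of
the blocks indexed by $S$, and $\bA'[S]$ is the transpose of $\bA[S]$. The
symbol $\nm{\cdot}$ stands for the Euclidean norm of a vector and the
spectral norm of a matrix.

\begin{defx}[\cite{EKB}]
The block support of $\bx$ is
$T=\{\ell\in\Omega:\bx[\ell]\neq\mathbf{0}\}$. If $|T|\le K$, we say that
$\bx$ is block $K$-sparse. If $T\subseteq S$, we say that it is supported
on $S$.
\end{defx}

The matrix is assumed to obey the block restricted isometry property (RIP).

\begin{defx}[\cite{EM}]
The block RIP constant $\delta^B_K$ of $\bA$ is the least $\delta\ge0$ such
that all block $K$-sparse vectors $\bh$ satisfy
\begin{equation}\label{rip}
(1-\delta)\nm{\bh}^2\le\nm{\bA\bh}^2\le(1+\delta)\nm{\bh}^2.
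\end{equation}
\end{defx}

Algorithm~\ref{alg} states BOMP \cite{EKB}, which for $d=1$ is orthogonal
matching pursuit (OMP).

\begin{algorithm}
\caption{BOMP \cite{EKB} with tolerance $\varepsilon$}
\label{alg}
\begin{algorithmic}[1]
\STATE Set $k=0$, $\Lambda^0=\emptyset$, $\bx^0=\mathbf{0}$, $\br^0=\by$.
\WHILE{$\nm{\br^k}>\varepsilon$}
\STATE Take any $\ell\in\Omega$ with the largest \emph{score}
$\nm{\bA'[\ell]\br^k}$, and set $\Lambda^{k+1}=\Lambda^k\cup\{\ell\}$.
\STATE Let $\bx^{k+1}$ minimize $\nm{\by-\bA\bh}$ over all $\bh$ supported
on $\Lambda^{k+1}$.\label{ls}
\STATE Set $\br^{k+1}=\by-\bA\bx^{k+1}$ and increase $k$ by one.
\ENDWHILE
\STATE Return $\Lambda^k$ and $\bx^k$.
\end{algorithmic}
\end{algorithm}

For OMP without noise, Davenport and Wakin \cite{DW} showed that an RIP
constant of order $K+1$ below $1/(3\sqrt K)$ guarantees recovery. The bound
was raised to $1/(\sqrt K+1)$ in \cite{MS,WS}, and Mo \cite{Mo} reached the
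sharp value $1/\sqrt{K+1}$. Mo's method was extended to noisy measurements
in \cite{WZWTM} and to blocks in \cite{WZLLT}; the sharp block bound was
found independently in \cite{CG}. Li and Wen \cite{LW} then weakened the
requirement of \cite{WZLLT} on the size of the nonzero blocks. They relate
their argument to the analysis of OMP by Liu, Fang and Liu \cite{LFL},
which we cite at second hand.

The contribution of this paper is a simpler proof of the theorem of Li and
Wen. Section~\ref{sec:main} states the theorem and compares the proofs,
Section~\ref{sec:proof} contains the whole argument, and
Section~\ref{sec:concl} concludes.

\section{Main Results}\label{sec:main}

\begin{thm}[{\cite[Theorem 1]{LW}}]\label{thm1}
In \eqref{model}, let $\bx$ be block $K$-sparse with block support $T$, and
let $\nm{\be}\le\varepsilon$. Assume that
\begin{equation}\label{condA}
\delta:=\delta^B_{K+1}<\frac{1}{\sqrt{K+1}}
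\end{equation}
and that every $i\in T$ satisfies
\begin{equation}\label{condx}
\nm{\bx[i]}>\frac{\varepsilon}{\sqrt{1-\delta}}
+\frac{\varepsilon\sqrt{1+\delta}}{1-\sqrt{K+1}\,\delta}.
\end{equation}
Then Algorithm~\ref{alg} stops after exactly $|T|\le K$ iterations and
returns the set $T$.
\end{thm}

\begin{remark}[Comparison with earlier proofs]
The proofs in \cite{Mo,WZLLT,LW} obtain the factor $\sqrt{K+1}$ in the same
way. They bound the gap between two scores by a difference of two squared
norms of test vectors, which contain a carefully tuned parameter. In
\cite{LW}, this takes an identity with noise terms
\cite[Proposition 1]{LW}, the RIP for projected matrices
\cite[Lemma 3]{WZLLT}, an optimization over the parameter, and a
monotonicity argument for a ratio of mixed norms. A separate estimate then
excludes an early stop.

None of these steps is needed below. We compare the vector of correlations
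$\bA'\br^k$ with the coefficients that remain to be fitted. The errors that
$\bA$ causes on $T$ and on a wrong block are disjoint parts of one short
vector. Their squared norms therefore add, and Cauchy--Schwarz gives the
sharp factor at once.
\end{remark}

\begin{remark}[Borrowed ideas]
Three ingredients are known, and we derive each where it is used. The
absorption of part of the noise into the signal, in \eqref{split} and
\eqref{pyth}, appears in \cite[eq.~(8)]{FL} and \cite[Lemma 1]{LW}. Viewing
the residual as a measurement of a new vector supported on $T$ is customary
in the noiseless case \cite{WS}. The bound on $\bA'\bA\bz-\bz$ behind
\eqref{disc} is standard; see \cite[Proposition 3.2]{NV} and
\cite[Lemma 4.1]{DW}. Our argument is closest in spirit to \cite{DW}, where
such bounds are applied to correct and wrong indices separately. Here the
bound is applied to both together.
\end{remark}

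\section{Proof of Theorem \ref{thm1}}\label{sec:proof}

Put $\tau=\varepsilon\sqrt{1+\delta}$. If $|S|\le K+1$, then \eqref{rip}
places the eigenvalues of the symmetric matrix $\bA'[S]\bA[S]$ in
$[1-\delta,1+\delta]$. Hence
\begin{equation}\label{spec}
\nm{\bA'[S]\bA[S]-\mathbf{I}}\le\delta,\qquad
\nm{\bA'[S]}\le\sqrt{1+\delta}.
\end{equation}

Let $\bxi$ minimize $\nm{\by-\bA\bh}$ over all $\bh$ supported on $T$, so
that
\begin{equation}\label{split}
\by=\bA\bxi+\bw,\qquad \bA'[T]\bw=\mathbf{0}.
\end{equation}
The two terms of $\be=\bA(\bxi-\bx)+\bw$ are orthogonal, so each has norm
at most $\varepsilon$. With \eqref{rip}, this gives
\begin{equation}\label{pyth}
\nm{\bw}\le\varepsilon,\qquad
\nm{\bxi-\bx}\le\frac{\varepsilon}{\sqrt{1-\delta}}.
\end{equation}

\subsection{Main Analysis}

Suppose that BOMP has reached a set $\Lambda^k\subseteq T$, as it has for
$k=0$. If $\Lambda^k=T$, then $\br^k=\bw$, and BOMP stops by \eqref{pyth}.
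Otherwise $s=|T\setminus\Lambda^k|$ lies between $1$ and $K$. By induction,
it suffices to show that BOMP then continues and selects an index in
$T\setminus\Lambda^k$.

Set $\bz=\bxi-\bx^k$, which is supported on $T$, and
$\bff=\bA'\bA\bz-\bz$. Since $\br^k=\bA\bz+\bw$, we have
\begin{equation}\label{corr}
\bA'\br^k=\bz+\bff+\bA'\bw.
\end{equation}
Let
\[
\mu=\max_{i\in T\setminus\Lambda^k}\nm{\bA'[i]\br^k},\qquad
q=\max_{j\in\Omega\setminus T}\nm{\bff[j]},
\]
with $q=0$ if $T=\Omega$. We shall prove that
\begin{equation}\label{key}
\mu>q+\tau.
\end{equation}

This inequality settles both points. By \eqref{spec},
$\sqrt{1+\delta}\,\nm{\br^k}\ge\mu>\tau$, so $\nm{\br^k}>\varepsilon$ and
BOMP continues. Indices outside $T$ score at most $q+\tau$, by
\eqref{corr}, \eqref{spec} and \eqref{pyth}. Indices in $\Lambda^k$ score
zero, by the normal equations of step~\ref{ls}. Thus every index with the
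largest score lies in $T\setminus\Lambda^k$.

\subsection{Proof of inequality \eqref{key}}

On the $s$ blocks of $T\setminus\Lambda^k$, the vector $\bz$ agrees with
$\bxi$. By \eqref{condx} and \eqref{pyth}, each of these blocks has norm
greater than $\tau/(1-\sqrt{K+1}\,\delta)$. Since $s\le K$, it follows that
\begin{equation}\label{large}
(1-\sqrt{s+1}\,\delta)\nm{\bz}>\sqrt s\,\tau.
\end{equation}

Let $p=\nm{\bff[T]}$. Take $S=T\cup\{j\}$, where $j\notin T$ attains $q$
(or $S=T$ if $T=\Omega$). Then $\bff[S]=(\bA'[S]\bA[S]-\mathbf{I})\bz[S]$,
so \eqref{spec} gives
\begin{equation}\label{disc}
p^2+q^2=\nm{\bff[S]}^2\le\delta^2\nm{\bz}^2.
\end{equation}

The indices in $\Lambda^k$ score zero, and $\bA'[T]\br^k=\bz[T]+\bff[T]$ by
\eqref{split} and \eqref{corr}. Therefore
\[
\sqrt s\,\mu\ge\nm{\bA'[T]\br^k}\ge\nm{\bz}-p.
\]
Subtracting $\sqrt s\,q$, we obtain
\begin{align}
\sqrt s\,(\mu-q)&\ge\nm{\bz}-(p+\sqrt s\,q)\notag\\
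&\stackrel{(a)}{\ge}\nm{\bz}-\sqrt{s+1}\,\sqrt{p^2+q^2}\notag\\
&\stackrel{(b)}{\ge}(1-\sqrt{s+1}\,\delta)\nm{\bz}
\stackrel{(c)}{>}\sqrt s\,\tau,\label{chain}
\end{align}
where (a) is the Cauchy--Schwarz inequality for $(1,\sqrt s)$ and $(p,q)$,
(b) is \eqref{disc}, and (c) is \eqref{large}. This proves \eqref{key}, and
with it Theorem~\ref{thm1}.\hfill$\square$

\begin{remark}
Bounding $p$ and $q$ separately by $\delta\nm{\bz}$ would put $\sqrt s+1$
in place of $\sqrt{s+1}$ in \eqref{chain}. Thus \eqref{disc} accounts for
the whole difference between the bound $1/(\sqrt K+1)$ of \cite{MS,WS} and
the sharp bound \eqref{condA}.
\end{remark}

\begin{remark}
The proof gives slightly more than Theorem~\ref{thm1}. Condition
\eqref{condx} served only to establish \eqref{large}, and \eqref{pyth}
yields
\[
\nm{\bz}\ge\nm{\bxi[T\setminus\Lambda^k]}
\ge\sqrt s\,\min_{i\in T}\nm{\bx[i]}-\frac{\varepsilon}{\sqrt{1-\delta}}.
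\]
So the right-hand side of \eqref{condx} may be replaced by
\[
\max_{1\le s\le K}\left\{\frac{\varepsilon}{\sqrt{s(1-\delta)}}
+\frac{\varepsilon\sqrt{1+\delta}}{1-\sqrt{s+1}\,\delta}\right\}.
\]
This threshold is never larger. It is strictly smaller when $K\ge2$ and
$\delta,\varepsilon>0$, because the first term improves on that of
\eqref{condx} for $s>1$, and the second does so for $s<K$.
\end{remark}

\section{Conclusion}\label{sec:concl}

We have reproved the support recovery guarantee of Li and Wen for BOMP,
with its original constants and stopping rule, directly from the definition
of the block RIP. One least-squares fit and the single estimate
\eqref{chain} control both the selections of the algorithm and the time at
which it stops.

\end{document}
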